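# Minimax Lock-In Regret: Shrink-Lock for Nonstationary Top-k Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In many repeated selection problems the costs of the options keep changing while the best selection does not. Its lead may disappear for long stretches, and the learner may see only the total cost of what it selected.**

For choosing $k$ of $d$ items in this setting, Aghamohseni, Moslemi and Ahmadi proved regret $\widetilde O(\mathrm{poly}(d,k)\sqrt T)$ under a time-averaged separation condition. We determine the minimax rate. Let $B$ bound the feedback, let $\gamma$ be the average gap, let $\tau$ be the slack measured in rounds, and put $m=\min\{k,d-k\}$. For $\gamma\le B/(12k)$, $\tau\le T$ and $T\ge(B^2d/\gamma^2)^2$, the minimax regret is, up to universal constants,

$$\frac{B^2d\log T}{\gamma}+B\sqrt{md\tau}.$$

Our algorithm does not need to know $\tau$. Not knowing $\gamma$ costs at most a factor of order $\sqrt{\log(e+B/\gamma)}$, and costs nothing when the gaps are averaged uniformly over time. With high probability, the algorithm eventually stops exploring and plays only the optimal subset.

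***Index Terms*—linear bandits, non-stationary bandits, combinatorial bandits, minimax regret**

## I. Introduction

A positive gap between the best action and the others lowers stochastic bandit regret from order $\sqrt T$ to order $\log T$ [2]. When losses drift, a gap in every round is a strong requirement. It is natural to ask how much of this improvement survives when the gap is positive only on average.

We study this question in the model of Aghamohseni, Moslemi and Ahmadi [1]. The learner selects $k$ of $d$ items and observes their noisy total loss. One subset $S^\star$ is optimal in every round, ties are allowed, and the gaps satisfy a prefix condition with rate $\bar\gamma$ and slack $C$. Their algorithm, RR-decay, explores uniformly with probability $\min\{1,c/\sqrt t\}$. Apart from failure terms, their bound [1, Theorem 2] has order

$$\Delta_{\max}\Big(c\sqrt T+n_0+\frac{n_0^2}{c^2}\Big),\qquad n_0\asymp n_{\min}+\frac C{\bar\gamma}+\frac{B^2d^2\log(dT)}{m^2\bar\gamma^2},$$

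where $\Delta_{\max}$ is the largest one-round regret and $n_{\min}$ is a burn-in. The bound thus contains terms in $\sqrt T$, $\bar\gamma^{-4}$ and $C^2$. We replace these by $\log T$, $\bar\gamma^{-1}$ and $C$, with the optimal dependence on $d$ and $k$.

Our algorithm, *Shrink-Lock*, maintains a confidence region for $S^\star$ and explores with a regularized learner started at its center. The optimum is stable, so every misplaced item contributes nonnegative regret. This lets us use the learner's own randomness to probe all undecided items at a constant-factor cost. When too little randomness is left for probing, we show that the radius of the region can be halved. The probing rate therefore only decreases, which is what a prefix condition requires.

### A. Contributions

- **A logarithmic regret bound.** We prove regret $O(B^2d\log(dT)/\gamma+B\sqrt{md\tau})$, also against adaptive environments (Theorem 2). The slack term has no logarithmic factor. Corollary 1 restates the bound under the hypotheses of [1].
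- **A matching lower bound.** Both terms are necessary, for every $d$ and $k$ (Theorem 3).
- **Lock-in that ends exploration.** With probability at least $1-1/T$, no regret is incurred after round $2\tau+\widetilde O(B^2d^2/\gamma^2)$ (Theorem 1).
- **An item-wise estimator from aggregate feedback.** Its variance is of importance-weighting order, and its regret cost is bounded item by item (Lemma 1).

## II. Related Work

In this section we take $B=1$ and write $\mathcal A$ for the action set, so that $\log|\mathcal A|\asymp m\log(ed/m)$. For stationary top-$k$ problems with aggregate feedback, Rejwan and Mansour [4] obtain logarithmic regret using successive accepts and rejects [3]. For arbitrary losses, regret $O(\sqrt{dT\log|\mathcal A|})$ is achievable [5]. Bacchiocchi, Cesari and Colomboni [6] attain this rate efficiently and with high probability. These adversarial bounds already give $\sqrt T$ regret in the model of [1], but they do not benefit from separation. Ito et al. [7] prove an $\Omega(\sqrt{mdT})$ lower bound, and our lower bound for the slack term is a version of it on the first $\tau$ rounds.

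Best-of-both-worlds algorithms do exploit gaps, and they need no stable optimum. Dann, Wei and Zimmert [8] obtain $O(X+\sqrt{XC'})$, where $X=d\log|\mathcal A|\log T/\gamma$ and $C'$ is the total shortfall of the per-round gap below $\gamma$. Zhao and Tan [9] refine the leading term for corruptions of a fixed loss vector, and [10] gives minimax rates under a shortfall budget. Such budgets do not capture prefix separation. A gap that alternates between $2\gamma$ and $0$ satisfies our condition with $\tau=0$, yet its shortfall is linear in $T$. Even when $C'=0$, the quantity $X$ exceeds our first term by the factor $\log|\mathcal A|$.

Time-averaged gaps have been studied for $k=1$ [11]–[13]. The closest result is that of Allesiardo, Féraud and Maillard [13]. They prove regret $O(d\log(dT/\gamma)/\gamma)$ for randomized elimination, with a gap averaged along its round-robin schedules and no slack term. We know of no earlier logarithmic bound under prefix separation for general top-$k$ actions with aggregate feedback.

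Several of our tools are borrowed. The potential is a two-sided form of the $1/2$-Tsallis regularizer [14], in the spirit of [15]. Restarting in regions of halving radius is familiar from stochastic optimization [16]. The decision rule follows [3], [4], and the sampler applies the pairwise moment identity of [1] inside a random pool of items.

## III. Results Overview

Fix $d\ge2$, $1\le k\le d-1$ and $T\ge2$. Put $m=\min\{k,d-k\}$, $\Lambda=2\log(2dT)$ and $K=2^{12}$. The symbol $\lesssim$ hides only universal constants. This section gives the assumptions and the lemmas that do not depend on the exploration schedule.

### A. Model and stable optimum

In round $t$ the learner plays $a_t\in\mathcal A=\{a\in\{0,1\}^d:\sum_ia_i=k\}$ and observes $y_t=\langle\theta_t,a_t\rangle+\eta_t$.

**Assumption 1 (Non-anticipation and boundedness).** The vector $\theta_t$ is measurable with respect to the history $\mathcal F_{t-1}$, and $\|\theta_t\|_\infty\le B_\theta$. The noise depends on the learner's fresh randomness only through $a_t$. It satisfies $|\eta_t|\le B_\eta$ and $\mathbb E[\eta_t\mid\mathcal F_{t-1},a_t]=0$. The learner knows $B=kB_\theta+B_\eta$.

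**Assumption 2 (Stable optimum).** A fixed action $a^\star=\mathbf 1_{S^\star}$ minimizes $\langle\theta_t,a\rangle$ over $\mathcal A$ for every $t$.

The regret is $R_T=\sum_{t\le T}\langle\theta_t,a_t-a^\star\rangle$. In the algorithm, the lemmas and all proofs we rescale so that $B=1$. Then $|y_t|\le1$, and a round has regret at most $2$.

A *boundary pair* is a pair $(i,j)$ with $i\notin S^\star$ and $j\in S^\star$. Its gap $\Delta_t(i,j)=\theta_{t,i}-\theta_{t,j}$ lies in $[0,2/k]$. Put $\delta_{t,i}=|\theta_{t,i}-\max_{j\in S^\star}\theta_{t,j}|$. For every boundary pair and every $x\in[0,1]^d$ with coordinate sum $k$,

$$\Delta_t(i,j)=\delta_{t,i}+\delta_{t,j},\qquad \mathrm{reg}_t(x):=\langle\theta_t,x-a^\star\rangle=\sum_i\delta_{t,i}\,|x_i-a_i^\star|.\tag{1}$$

### B. Prefix separation with slack

Let $0<\gamma\le2B/k$ and let $\tau\ge0$ be an integer. The losses are *$(\gamma,\tau)$-separated with weights $w_s>0$* if

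$$\sum_{s\le t}w_s\Delta_s(i,j)\ \ge\ \gamma\sum_{\tau<s\le t}w_s\qquad\text{for all }t\le T\text{ and all boundary pairs}.$$

**Assumption 3 (Separation).** Almost surely, the losses are $(\gamma,\tau)$-separated with weights $s^{-1/2}$.

We call the losses *uniformly separated* if the same holds with weights $1$.

Assumption 4 of [1] is stated along the exploration times $t_1<t_2<\cdots$ of RR-decay. It requires that, with probability at least $1-\delta_{\rm sep}$ over the exploration coins,

$$\sum_{s\le n}\Delta_{t_s}(i,j)\ge n\bar\gamma-C\qquad\text{for all }n\ge n_{\min}\text{ and all boundary pairs}.\tag{2}$$

Here $\bar\gamma\le2B_\theta$, since no gap is larger. If the environment reacts to the learner, (2) constrains only the runs of RR-decay. For a loss sequence fixed in advance, it implies our assumption.

**Proposition 1 (Comparison of separation conditions).**

*(a) Separation with weights $w$ implies separation with weights $w'$ whenever $w'_s/w_s$ is nonincreasing. In particular, uniform separation implies Assumption 3.*

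*(b) Suppose a fixed loss sequence satisfies Assumption 2 and (2) with $\delta_{\rm sep}\le1/4$. Put $n_1=16+2n_{\min}+4C/\bar\gamma$. Then Assumption 3 holds with $\gamma=\bar\gamma/8$ and $\tau=\lceil n_1+n_1^2/c^2\rceil$.*

*Proof.* (a) The sequence $w_s(\Delta_s(i,j)-\gamma\mathbf 1\{s>\tau\})$ has nonnegative prefix sums. By summation by parts, multiplying it by a positive nonincreasing sequence preserves this property.

(b) Let $w_s=\min\{1,c/\sqrt s\}$. The case $t\le\tau$ is trivial, so let $t>\tau$. The number of exploration rounds up to $t$ has mean $\bar n=\sum_{s\le t}w_s\ge\min\{t,c\sqrt t\}\ge n_1$. By Chebyshev's inequality, it is at least $\bar n/2$ with probability at least $3/4$.

With probability at least $1/2$, the gaps in these rounds therefore sum to at least $\bar\gamma\bar n/2-C\ge\bar\gamma\bar n/4$. This sum is always nonnegative, so its mean $\sum_{s\le t}w_s\Delta_s(i,j)$ is at least $\bar\gamma\bar n/8$. Now apply (a), since $s^{-1/2}/w_s$ is nonincreasing. □

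### C. Sampling with a probing floor

The learner labels each item *accepted*, *rejected* or *undecided*. Let $U$ be the undecided set, and let $k_U$ be $k$ minus the number of accepted items. In this section $0<k_U<|U|$. Vectors are indexed by $U$, and every action is completed by the accepted items. The decisions are *correct* if all accepted items lie in $S^\star$ and no rejected item does.

For $x\in(0,1)^U$ with coordinate sum $k_U$, put

$$\mu_i=\min\{x_i,1-x_i\},\qquad M=M(x)=\sum_{i\in U}\mu_i.$$

Let the *floor* $\rho>0$ satisfy $\rho d\le\max\{M,1\}$. Set

$$\pi=\min\{1,\max\{M,\rho d\}\},\qquad q=\lfloor\max\{M,1\}\rfloor,\qquad u_i=\frac{q\mu_i}M,\qquad p_i=\frac{\mu_i+\rho}8.$$

The procedure $\mathrm{Sample}(x,\rho)$ plays one round as follows. The draws in steps 2–4 are independent.

1. If $M\ge1$, put $\bar x=x$. Otherwise let $a^0$ be the coordinatewise rounding of $x$, and put $\bar x=a^0+(x-a^0)/M$. With probability $1-\pi$, play $a^0$, return $\hat\theta=0$ and stop.
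2. Partition $U$ at random into sets $I,Q,O$ of sizes $k_U-q$, $2q$ and $|U|-k_U-q$. Item $i$ falls in these sets with probabilities $\bar x_i-u_i$, $2u_i$ and $1-\bar x_i-u_i$.
3. Split $U$ into $q$ groups, each with $\sum p_i/\pi\le1$. Independently from each group draw at most one item, taking $i$ with probability $p_i/\pi$. Call the resulting set $P$.
4. Draw a reference item $J$ with $\mathbb P(J=j)=\mu_j/M$.
5. Let $W=Q\cup P\cup\{J\}$. Play $I\setminus W$ together with a uniform subset of $W$ of size $h=q+|I\cap W|$. With $a$ the action and $y$ the feedback, return

$$\hat\theta_i=\frac{\mathbf 1\{i\in P\}\,(a_i-a_J)\,y}{\alpha\,p_i},\qquad\text{where }\alpha=\frac{h(|W|-h)}{|W|(|W|-1)}.$$

**Lemma 1 (Moments and cost of the sampler).** *The procedure is well defined. In round $t$, conditionally on the past:*

*(a) $\mathbb E\hat\theta_i-\theta_{t,i}$ does not depend on $i\in U$.*

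*(b) $|\hat\theta_i|\le48/(\mu_i+\rho)$ and $\mathbb E\hat\theta_i^2\le288/(\mu_i+\rho)$.*

*(c) $\mathbb E\langle v,\hat\theta\rangle^2\le192\sum_iv_i^2/(\mu_i+\rho)$ whenever $\sum_iv_i=0$.*

*(d) If the decisions are correct, then $\mathbb E\,\mathrm{reg}_t(a)\le4\,\mathrm{reg}_t(x)+2\rho d$. If also $\rho d\le M$, then*

$$\mathbb E\,\mathrm{reg}_t(a)\le4\,\mathrm{reg}_t(x)+\rho\sum_{i\in U}\delta_{t,i}.$$

*Proof.* *Feasibility.* If $M<1$, then $\sum_i(x_i-a_i^0)$ is an integer of absolute value less than $1$, so it is zero. Hence $a^0$ has $k_U$ ones and $\mu_i\le M/2$. In both cases, $\bar x$ has sum $k_U$ and $u_i\le\min\{\bar x_i,1-\bar x_i\}$.

The probabilities in step 2 form a nonnegative matrix with row sums $1$ and the stated integer column sums. Transportation polytopes with integer margins have integral vertices. The matrix is therefore a mixture of partitions with the stated sizes.

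For step 3, we have $p_i/\pi\le1/8$ and $\sum_ip_i/\pi\le q/2$. Assigning each item to the currently lightest group keeps every group total below $1$.

In step 5, both $h$ and $|W|-h=q+|O\cap W|$ are at least $q$, while $|W|\le4q$. Thus $\alpha\ge3/16>1/6$.

*Moments.* Condition on steps 1–4. A uniform $h$-subset of $W$ has a second-moment matrix that acts as multiplication by $\alpha$ on vectors with zero sum [1, Lemma 1]. So for $v'$ supported on $W$ with zero sum,

$$\mathbb E[\langle v',a\rangle y]=\alpha\langle v',\theta_t\rangle,\qquad\mathbb E\langle v',a\rangle^2=\alpha\|v'\|^2.\tag{3}$$

Unconditionally, $\mathbb P(i\in P)=p_i$, and $J$ is drawn independently of $P$. Hence $\mathbb E\hat\theta_i=\theta_{t,i}-\sum_j\mu_j\theta_{t,j}/M$, which is (a). The bound $|\hat\theta_i|\le6\cdot\mathbf 1\{i\in P\}/p_i$ gives (b).

For (c), put $\lambda_i=v_i/p_i$. Applying (3) to $v'=\sum_{i\in P}\lambda_i(\mathbf 1_{\{i\}}-\mathbf 1_{\{J\}})$ bounds the conditional second moment by

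$$12\Big(\sum_{i\in P}\lambda_i^2+\Big(\sum_{i\in P}\lambda_i\Big)^2\Big).$$

Given that step 3 is reached, $\sum_{i\in P}\lambda_i$ has mean $\sum_iv_i/\pi=0$ and is a sum of independent group contributions. Each of the two terms in parentheses thus has mean at most $\sum_i\lambda_i^2p_i/\pi$. Multiplying by $\pi$ gives (c).

*Cost.* Let $e_i=|x_i-a_i^\star|$, so that $e_i\ge\mu_i$. Suppose first that $\rho d\le M$. Then $\pi=\min\{1,M\}$, and $x=(1-\pi)a^0+\pi\bar x$ when $M<1$. In step 5, item $i$ can be misplaced only if step 2 puts it on the wrong side or in $Q$, or if $i\in P\cup\{J\}$. Therefore

$$\mathbb P(a_i\ne a_i^\star)\le e_i+\pi u_i+p_i+\pi\mu_i/M\le4e_i+\rho,$$

and (1) gives both bounds.

If instead $M<\rho d$, then step 5 is reached with probability $\rho d$ and costs at most $2$. The action $a^0$ costs at most $2\,\mathrm{reg}_t(x)$, because $|a_i^0-a_i^\star|\le2e_i$. □

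### D. A potential that can be halved

For $z\in\mathbb R^U$ define

$$\phi_i=\sqrt{1+z_i^2},\qquad x_i(z)=\frac12\Big(1-\frac{z_i}{\phi_i}\Big),\qquad H(z)=\sum_{i\in U}\frac1{\phi_i}.$$

Let $\mathrm{bal}(z)$ be the unique translate $z-\nu\mathbf 1$ for which $\sum_ix_i=k_U$. The learner can compute these quantities. For the analysis, put $\chi_i=1-2a_i^\star$ and

$$f_i=\phi_i-\chi_iz_i,\qquad F(z)=\sum_{i\in U}f_i,\qquad\Phi(z)=\inf_\nu F(z-\nu\mathbf 1).$$

With $x=x(z)$ and $e_i=|x_i-a_i^\star|$, direct calculation gives

$$f_i=2\phi_ie_i=2\max\{-\chi_iz_i,0\}+\frac1{\phi_i+|z_i|},\qquad\mu_i\ge x_i(1-x_i)=\frac1{4\phi_i^2}.\tag{4}$$

In particular $H\le2F$, and $\mu_i+\rho\ge\sqrt\rho/\phi_i$ for every $\rho>0$.

We also have $\nabla F=-2(x-a^\star)$, so $\Phi(z)=F(\mathrm{bal}(z))$ when the decisions are correct. The function $\Phi$ is nonnegative, convex and invariant under adding multiples of $\mathbf 1$. It does not increase when items leave $U$.

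Our confidence statement will be $\Phi(z^\circ)\le D$, for a *center* $z^\circ$ and a *radius* $D$.

**Lemma 2 (Initial radius, halving and decisions).**

*(a) For $U=[d]$, we have $\Phi(0)=D_0:=2\sqrt{k(d-k)}\le\min\{d,2\sqrt{md}\}$.*

*(b) If $F(z)\le2D$ and $|U|\,M(x(z))\le D^2/K$, then $F(z/8)\le D/2$.*

*(c) If $F(z)\le D$, then $\chi_iz_i>0$ for every item with $\phi_i>D$. At most $2D^2$ items have $\phi_i\le D$.*

*Proof.* (a) At $\mathrm{bal}(0)$ every $x_i$ equals $k/d$. By (4), $f_i=e_i/\sqrt{x_i(1-x_i)}$, and $\sum_ie_i=2k(d-k)/d$.

(b) By (4) and Cauchy–Schwarz, $H(z)\le2\sqrt{|U|M}\le D/32$. The second expression for $f_i$ in (4) gives $F(z/8)\le F(z)/8+8H(z)\le D/2$.

(c) If $\chi_iz_i\le0$, then $\phi_i\le f_i\le D$. If $\phi_i\le D$, then $f_i\ge1/(2D)$. □

### E. A learner started at the center

The procedure $\mathrm{Learner}(z^\circ,D)$ stores a vector $L$, initially zero. Its $n$th call uses a floor $\rho$ and a scale $\beta_n\ge96/\sqrt\rho$, with $\beta_n$ nondecreasing in $n$.

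Its *iterate* is $z_n=\mathrm{bal}(z^\circ+L/\beta_n)$. If $H(z_n)>2D$, it resets $L$ to zero and recomputes $z_n$. It then runs $\mathrm{Sample}(x_n,\rho)$ with $x_n=x(z_n)$ and adds the output $\hat\theta_n$ to $L$. The set $U$ may shrink between calls.

With $\phi_{n,i}=\sqrt{1+z_{n,i}^2}$, define

$$\xi_n=4\sum_{i\in U}\frac{\hat\theta_{n,i}^2}{\phi_{n,i}^3},\qquad G_n=\sum_{s\le n}\Big(\frac{\xi_s}{\beta_s}-2\langle x_s-a^\star,\hat\theta_s\rangle\Big).$$

**Lemma 3 (Pathwise bound).** *As long as the decisions are correct and $\Phi(z^\circ)\le D$,*

$$G_n\ge-\beta_nD,\qquad F(z_{n+1})\le D+G_n/\beta_{n+1}.\tag{5}$$

*Moreover $\xi_n\lesssim D/\rho$, and the conditional mean of $\xi_n$ is $\lesssim D$.*

*Proof.* Before a reset we have $F\ge H/2>D$, and after it $F=\Phi(z^\circ)\le D$. So a reset lowers $F$, and every iterate has $H(z_n)\le2D$.

By Lemma 1(b) and (4),

$$|\hat\theta_{n,i}|\le48\,\phi_{n,i}/\sqrt\rho,\qquad\mathbb E\hat\theta_{n,i}^2\lesssim\phi_{n,i}^2.\tag{6}$$

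These give the two bounds on $\xi_n$.

Put $\Psi_n=\beta_n\Phi(z_n+\hat\theta_n/\beta_n)\ge0$, evaluated with the set $U$ of call $n$, and put $\Psi_0=\beta_0=0$. The point $z^\circ+L/\beta_n$ is a convex combination of $z^\circ+L/\beta_{n-1}$ and $z^\circ$, with weight $\beta_{n-1}/\beta_n$ on the first (for $n=1$ it is $z^\circ$). The properties of $\Phi$ therefore give

$$\beta_nF(z_n)\le\Psi_{n-1}+(\beta_n-\beta_{n-1})D.$$

By (6), $|\hat\theta_{n,i}|/\beta_n\le\phi_{n,i}/2$. The function $\sqrt{1+z^2}$ is $1$-Lipschitz, so along this step its second derivative $(1+z^2)^{-3/2}$ is at most $8/\phi_{n,i}^3$. Taylor's theorem gives

$$\Psi_n\le\beta_nF(z_n)-2\langle x_n-a^\star,\hat\theta_n\rangle+\xi_n/\beta_n.$$

Summing the last two displays yields $0\le\Psi_n\le\beta_nD+G_n$. Applying the first of them once more proves (5). □

### F. Concentration

**Lemma 4 (Uniform Freedman bound).** *Let $Y_1,\dots,Y_T$ be martingale differences with $|Y_t|\le b$. Let $V_t$ be the sum of their conditional variances up to $t$. With probability at least $1-1/(2d^2T)$,*

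$$\Big|\sum_{s\le t}Y_s\Big|\le3\big(\sqrt{\Lambda V_t}+b\Lambda\big)\qquad\text{for all }t\le T.$$

*Proof.* Freedman's inequality [17] states that

$$\mathbb P\Big(\exists t:\ \sum_{s\le t}Y_s\ge\lambda,\ V_t\le v\Big)\le\exp\Big(-\frac{\lambda^2}{2(v+b\lambda)}\Big).$$

Take $\lambda=\sqrt{2v\Lambda}+2b\Lambda$, and apply a union bound over both signs and over $v\in\{b^2,2b^2,\dots,Tb^2\}$. □

## IV. Algorithm

Shrink-Lock takes one tuning parameter $g\in(0,B/\sqrt m]$, which serves as a guess for $\gamma$. The *default* value is $g=B/\sqrt m$. The universal constants $C_1\ge96$ and $C_2$ below are fixed in the proof of Lemma 6.

### A. Stages and the two learners

A *stage* is a period with fixed center $z^\circ$ and radius $D$. Put

$$d_D=\min\{d,2D^2\},\qquad\rho_D=\frac{D^2}{Kd\,d_D}=\frac{\max\{D^2/d,\,1/2\}}{Kd}.$$

Each stage starts two fresh copies of $\mathrm{Learner}(z^\circ,D)$.

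- The *exploiter*, when called in round $t$, uses floor $\kappa_t^{-2}$ and scale $96\kappa_t$, where $\kappa_t=\sqrt{t+d}$.
- The *explorer* uses floor $\rho_D$. In its $n$th call of the stage it uses the scale

$$\beta_n=C_1\Big(\sqrt{n\,(1+\Lambda d_D/D^2)}+\Lambda/\sqrt{\rho_D}\Big).\tag{7}$$

The stage ends when the explorer's next iterate $z$ has $M(x(z))<\rho_Dd$. In particular, both learners always meet the requirement of the sampler.

### B. Exploration schedule

Let $D_t$ be the radius in round $t$, and write $\rho_t=\rho_{D_t}$. Starting from $A_0=\Lambda/g$, define

$$\omega_t=\frac{D_t}d(\kappa_t-\kappa_{t-1}),\qquad A_t=A_{t-1}+\omega_t,\qquad r_t=\min\Big\{\rho_t,\frac{\omega_tA_t}\Lambda\Big\},\qquad N_t=\sum_{s\le t}r_s.$$

Round $t$ explores with probability $\varepsilon_t=r_t/\rho_t$. The quantity $dA_t$ acts as a regret budget, and $r_t$ is the probing rate that this budget allows.

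**Lemma 5 (Properties of the schedule).** *Until the algorithm locks in:*

*(a) $r_t\le1$ is nonincreasing, and $\omega_t/r_t\le2K$.*

*(b) $N_t\le A_t^2/\Lambda$ and $A_t-A_0\lesssim\sqrt{\Lambda N_t}$.*

*(c) $\sum_{s\le t}\omega_s^2/r_s\lesssim\Lambda\,(1+\log(A_t/A_0))$.*

*(d) $A_t\le A_0+2\sqrt{mt/d}$.*

*Proof.* We use $1/(2\kappa_t)\le\kappa_t-\kappa_{t-1}\le1/\kappa_t$. Since $\rho_t\ge D_t^2/(Kd^2)$,

$$\omega_t^2/\rho_t\le K/\kappa_t^2,\qquad\sum_{s\le t}\omega_s^2/\rho_s\le K\Lambda.\tag{8}$$

(a) We have $A_0\ge\Lambda\sqrt m\ge D_0\kappa_0/d$. As $D_t$ is nonincreasing, it follows that $A_t\ge D_t\kappa_t/d$, and hence that $A_t/\kappa_t$ is nonincreasing. The factor $\kappa_t(\kappa_t-\kappa_{t-1})=(1+\kappa_{t-1}/\kappa_t)^{-1}$ is also nonincreasing. So $\omega_tA_t$ is nonincreasing, and the same holds for $\rho_t\le1$.

Next, $\omega_t/r_t=\max\{\omega_t/\rho_t,\Lambda/A_t\}$. The first entry is at most $\sqrt2K$, by (8) and $\rho_t\ge1/(2Kd)$. The second is at most $1$.

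(b) The first bound follows from $r_s\le\omega_sA_t/\Lambda$. For the second, the rounds with $r_s=\rho_s$ contribute at most $\sqrt{K\Lambda N_t}$ to $\sum_s\omega_s$, by (8) and Cauchy–Schwarz. Over the other rounds, $\frac12(\sum\omega_s)^2\le\sum\omega_sA_s\le\Lambda N_t$.

(c) Use $\omega_s^2/r_s\le\omega_s^2/\rho_s+\Lambda\omega_s/A_s$, together with (8) and $\sum_{s\le t}\omega_s/A_s\le\log(A_t/A_0)$.

(d) We have $\sum_{s\le t}\omega_s\le D_0\sqrt t/d$. □

### C. Acceptance, rejection and lock-in

Let $\tilde\theta_t$ be the explorer's estimate divided by $\varepsilon_t$ in exploration rounds, and zero in other rounds. For each of the two weight sequences $w\in\{r,\omega\}$, keep scores and a width:

$$Z_t^w=\sum_{s\le t}w_s\tilde\theta_s,\qquad b_t^w=C_2\Big(\sqrt{\Lambda\sum_{s\le t}w_s^2/r_s}+\Lambda\Big).$$

The *score test* repeats the following step while the scores on $U$ have range larger than $2b_t^w$. If the largest score exceeds the $k_U$th smallest by more than $b_t^w$, reject an item with the largest score. Otherwise accept an item with the smallest score.

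The algorithm *locks in* as soon as $0<k_U<|U|$ fails. From then on it plays the accepted items, together with $U$ if $k_U>0$. If these do not form a $k$-set, it plays an arbitrary action.

**Algorithm 1** Shrink-Lock

Initialize $U=[d]$, $z^\circ=0$ and $D=D_0$, and start both learners. For $t=1,\dots,T$, until lock-in:

1. While the explorer's next iterate $z$ has $M(x(z))<\rho_Dd$:
   - Set $z^\circ\leftarrow z/8$ and $D\leftarrow D/2$.
   - For each $i\in U$ with $\sqrt{1+(z_i^\circ)^2}>D$, reject $i$ if $z_i^\circ>0$ and accept it otherwise.
   - Restart both learners.
2. With probability $\varepsilon_t$, call the explorer, update the scores and run both score tests.
3. Otherwise call the exploiter.

A radius below $1$ decides every item. Hence every stage has $D\ge1$, and there are at most $1+\log_2d\le d$ stages. The explorer's next iterate does not change during exploitation rounds.

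## V. Regret Analysis

Assumptions 1 and 2 hold throughout this section.

### A. Correctness of all decisions

Consider the following invariant:

$$\text{the decisions are correct},\qquad\Phi(z^\circ)\le D,\qquad|U|\le d_D,\qquad F(z)\le2D,\tag{9}$$

where $z$ is the explorer's next iterate. A round is *regular* if it is played before lock-in and (9) has held up to its play. Whether round $t$ is regular is determined by $\mathcal F_{t-1}$. The regular rounds form an initial segment $1,\dots,\sigma$. Write $U_t$ for the undecided set when round $t$ is played.

**Lemma 6 (Good event).** *For suitable $C_1$ and $C_2$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-1/T$ on which the following hold.*

*(a) Every round before lock-in is regular, and $a_t=a^\star$ for all $t>\sigma$.*

*(b) In a stage of radius $D$ with $n$ exploration rounds, the values $\mathrm{reg}_t(x)$ of the explorer's iterates in those rounds sum to at most $D\beta_n$.*

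*(c) For $t<\sigma$, $w\in\{r,\omega\}$ and every boundary pair in $U_{t+1}$,*

$$\sum_{s\le t}w_s\Delta_s(i,j)\le3b_t^w.$$

*Proof.* *Step 1 (scores).* Let $i,j\in U_t$. By Lemma 1, the variable $w_t(\tilde\theta_{t,i}-\tilde\theta_{t,j})$ has conditional mean $w_t(\theta_{t,i}-\theta_{t,j})$ and second moment at most $384w_t^2/r_t$. Its absolute value is at most $96w_t/r_t$, which is bounded by Lemma 5(a).

Apply Lemma 4 to the centered variables, stopped at lock-in or when $i$ or $j$ is decided. For large enough $C_2$ this gives

$$\Big|Z_{t,i}^w-Z_{t,j}^w-\sum_{s\le t}w_s(\theta_{s,i}-\theta_{s,j})\Big|\le b_t^w\qquad(i,j\in U_t).\tag{10}$$

*Step 2 (explorer).* Fix a possible radius $D$ and write $\rho=\rho_D$. Suppose round $t$ is regular and is the $n$th exploration round of this stage. Define

$$Y_t=2\,\mathrm{reg}_t(x_n)-2\langle x_n-a^\star,\hat\theta_n\rangle+(\xi_n-\mathbb E\xi_n)/\beta_n,$$

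and put $Y_t=0$ in all other rounds. Expectations in this step are conditional on $\mathcal F_{t-1}$ and on the exploration coin of round $t$. The vector $x_n-a^\star$ has zero sum on $U$, so Lemma 1(a) shows that $Y_t$ is a martingale difference.

By (4), (6) and (9),

$$|\langle x_n-a^\star,\hat\theta_n\rangle|\le24F(z_n)/\sqrt\rho\lesssim D/\sqrt\rho.$$

By Lemma 1(c) and (4), the second moment of this inner product is at most a constant times

$$\sum_{i\in U}\frac{e_i^2}{\mu_i+\rho}\le\min\Big\{F(z_n)^2,\frac{F(z_n)}{2\sqrt\rho}\Big\}\le\min\big\{4D^2,\sqrt{Kd\,d_D}\big\}\lesssim d_D.$$

Lemma 3 and $\beta_n\ge\Lambda/\sqrt\rho$ give $\xi_n/\beta_n\lesssim D/\sqrt\rho$ and $\mathbb E(\xi_n/\beta_n)^2\lesssim D^2/\Lambda$. Since $\beta_s\ge\sqrt s$, we also have $\sum_{s\le n}\mathbb E\xi_s/\beta_s\lesssim D\sqrt n$.

Let $\Sigma_n$ be the sum of $\mathrm{reg}_t(x)$ over the explorer's first $n$ calls. On the event of Lemma 4, as long as these calls are regular,

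$$G_n+2\Sigma_n\lesssim\sqrt{n(D^2+\Lambda d_D)}+\Lambda D/\sqrt\rho=D\beta_n/C_1.$$

The hidden constant does not depend on $C_1$. For large enough $C_1$ we obtain $G_n+2\Sigma_n\le D\beta_n$. Since $\Sigma_n\ge0$, (5) then gives

$$\Sigma_n\le D\beta_n,\qquad F(z_{n+1})\le2D,\tag{11}$$

where the second bound requires the decisions to be still correct.

Steps 1 and 2 use Lemma 4 at most $d^2+d$ times. Let $\mathcal E$ be the intersection of the resulting events. Then $\mathbb P(\mathcal E)\ge1-1/T$.

*Step 3 (induction).* Work on $\mathcal E$. The invariant holds initially, by Lemma 2(a) and $d\le2D_0^2$.

When the radius is halved, we have $|U|M\le d_D\rho_Dd=D^2/K$. Lemma 2(b) gives the bound for the new center. Lemma 2(c) shows that the new decisions are correct and that $|U|\le d_D$ for the new radius. The first iterate of the new stage has $F=\Phi(z^\circ)\le D$.

Suppose a score test rejects an item of $S^\star$. The $k_U$ lowest-scoring items then include one outside $S^\star$, and its score is lower by more than $b_t^w$. This contradicts (10) and Assumption 2.

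If a score test accepts an item, its score lies more than $b_t^w$ below each of the $|U|-k_U$ highest scores. Were it outside $S^\star$, one of those items would belong to $S^\star$, which gives the same contradiction.

So the tests decide correctly, and (11) restores the last part of (9). When all decisions are correct, the lock-in action is $a^\star$. This proves (a) and (b).

Finally, the tests leave a score range of at most $2b_t^w$ on $U$ unless the algorithm locks in. This bound persists through exploitation rounds, because the widths are nondecreasing. Combining it with (10) proves (c). □

### B. How long until lock-in?

Under Assumption 3, define

$$\Gamma=\begin{cases}1&\text{if the losses are uniformly separated},\\ \sqrt{1+\log\max\{1,g/\gamma\}}&\text{otherwise}.\end{cases}$$

**Theorem 1 (Lock-in).** *Under Assumptions 1–3, on $\mathcal E$, Shrink-Lock plays $a^\star$ in every round after round $\sigma$, and*

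$$\sigma\le2\tau+O(B^2d^2\Lambda^3/\gamma^2).$$

*Moreover, with $B=1$, on $\mathcal E$,*

$$A_\sigma\lesssim\bar A:=\frac\Lambda g+\frac{\Gamma\Lambda}\gamma+\sqrt{\frac{m\tau}d}.\tag{12}$$

*Proof.* If $\sigma\le\tau+1$, the claims follow from Lemmas 5(d) and 6(a). Otherwise put $t=\sigma-1>\tau$. The algorithm has not locked in and its decisions are correct, so $U_\sigma$ contains a boundary pair. Write $\Delta_s$ for its gaps. Since $\omega_\sigma\le1$, it suffices to bound $t$ and $A_t$.

*Step 1 (accumulated signal).* Put $w'_s=D_s/(d\sqrt s)$. The radius is nonincreasing, so Proposition 1(a) applies to these weights on every sample path. We have $\omega_s\le w'_s$ for all $s$, and $w'_s\le3\omega_s$ for $s>d$. The first $d$ rounds contribute at most $(D_0/d)\cdot2\sqrt d\cdot(2/k)\le8$ to $\sum_sw'_s\Delta_s$. By Lemmas 6(c) and 5(c),

$$\gamma(A_t-A_\tau)\le\sum_{s\le t}w'_s\Delta_s\le8+9b_t^\omega\lesssim\Lambda\sqrt{1+\log(A_t/A_0)}.\tag{13}$$

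*Step 2 (time).* Since $D_s\ge1$, we have $A_t-A_\tau\ge(\kappa_t-\kappa_\tau)/d$. By Lemma 5(d), the logarithm in (13) is at most $\Lambda$. Hence $\kappa_t\le\kappa_\tau+O(d\Lambda^{3/2}/\gamma)$, and squaring gives the bound on $\sigma$.

*Step 3 (budget).* If $A_t\le2A_\tau$, then Lemma 5(d) gives (12). Otherwise (13) shows that $u=A_t/A_0\ge1$ satisfies $u\le b\sqrt{1+\log u}$ for some $b\lesssim g/\gamma$. From $1+\log u\le u$ we get $u\le b^2$, and hence $u\le b\sqrt{1+2\log b}$. This is (12) with the second value of $\Gamma$.

*Step 4 (uniform separation).* By Lemma 5(a), Proposition 1(a) now applies to the weights $r_s$. Therefore

$$\gamma(N_t-N_\tau)\le3b_t^r\lesssim\sqrt{\Lambda N_t}+\Lambda,$$

which gives $N_t\lesssim N_\tau+\Lambda/\gamma^2$. The two parts of Lemma 5(b) yield $A_t\lesssim A_\tau+\Lambda/\gamma$. With Lemma 5(d), this is (12) with $\Gamma=1$. □

### C. Main regret bound

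**Theorem 2 (Regret of Shrink-Lock).** *Under Assumptions 1–3, for every $g\in(0,B/\sqrt m]$,*

$$\mathbb E[R_T]\lesssim B^2d\log(dT)\Big(\frac1g+\frac\Gamma\gamma\Big)+B\sqrt{md\tau}.$$

*In particular,*

$$\mathbb E[R_T]\lesssim\frac{B^2d\log(dT)}\gamma+B\sqrt{md\tau}\tag{14}$$

*holds for $g=\gamma/2$, and it holds for the default $g$ when the losses are uniformly separated. For the default $g$ in general, (14) holds with its first term multiplied by $\sqrt{\log(e+B/\gamma)}$.*

*Proof.* By Lemma 5(d), we always have $A_\sigma\le A_0+2\sqrt T$. Together with (12) and $\mathbb P(\mathcal E^c)\le1/T$, this gives

$$\mathbb E[A_\sigma^2]\lesssim\bar A^2.\tag{15}$$

We split the regret into four parts and show that each has expectation $\lesssim d\bar A$.

*Rounds after $\sigma$.* These have no regret on $\mathcal E$, so they contribute at most $2T\,\mathbb P(\mathcal E^c)\le2$.

*Regular exploitation rounds.* By Lemma 1(d), round $t$ costs at most $4\,\mathrm{reg}_t(x)+2d/\kappa_t^2$ in conditional expectation, where $x$ comes from the exploiter's iterate. The second terms sum to at most $2d\Lambda$.

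For each stage that contains a regular round, let $t(D)$ be its last regular round. By (5), the exploiter's regular calls in that stage satisfy

$$2\sum\langle x-a^\star,\hat\theta\rangle\le96D\kappa_{t(D)}+\sum\frac{\xi}{96\kappa_t}.$$

Sum over stages and take expectations. Since regularity is determined by the past, Lemmas 1(a) and 3 give

$$\mathbb E\sum_{t\le\sigma:\ \text{exploit}}\mathrm{reg}_t(x)\lesssim\mathbb E\Big[\sum_DD\kappa_{t(D)}+\sum_{t\le\sigma}\frac{D_t}{\kappa_t}\Big].$$

The second sum on the right is at most $2dA_\sigma$. The radii of the stages with $t(D)\ge t$ sum to at most $2D_t$, so

$$\sum_DD\kappa_{t(D)}\le2D_0\kappa_0+2\sum_{t\le\sigma}D_t(\kappa_t-\kappa_{t-1})\le2dA_\sigma.$$

Now apply (15).

*The probing floor.* By Lemma 1(d), a regular exploration round costs at most $4\,\mathrm{reg}_t(x)+\rho_t\sum_{i\in U_t}\delta_{t,i}$. Since $\varepsilon_t\rho_t=r_t$, the second terms have total expectation

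$$\mathbb E\sum_{t\le\sigma}r_t\sum_{i\in U_t}\delta_{t,i}.$$

The event $\mathcal E^c$ contributes at most $2d$ to this. On $\mathcal E$, fix an item $i$ that appears in the sum, and let $t\le\sigma$ be the last round with $i\in U_t$. This item belongs to a boundary pair in $U_t$. By (1), Lemma 6(c) and Lemma 5(b),

$$\sum_{s\le t}r_s\delta_{s,i}\le3b_{t-1}^r+2\lesssim\sqrt{\Lambda N_\sigma}+\Lambda\lesssim A_\sigma.$$

Summing over the items and using (15) gives $\lesssim d\bar A$.

*The explorer's iterates.* It remains to sum $\mathrm{reg}_t(x)$ over the regular exploration rounds. The event $\mathcal E^c$ contributes at most $2$.

The radii are geometric with ratio $1/2$, and only $O(\log2m)$ of them satisfy $2D^2\ge d$. Hence

$$\sum_Dd_D\le\sum_D\sqrt{d\,d_D}\lesssim d\log2m,\qquad\sum_D\frac{d_D^2}{D^2}=\sum_D\min\Big\{\frac{d^2}{D^2},4D^2\Big\}\lesssim d.$$

Let $n_D$ count the regular exploration rounds of stage $D$, and put $\hat N=\sum_D\rho_Dn_D$. On $\mathcal E$, Lemma 6(b), (7) and Cauchy–Schwarz bound the sum by

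$$\sum_DD\beta_{n_D}\lesssim\sqrt{\hat N\,d\sum_D\Big(d_D+\frac{\Lambda d_D^2}{D^2}\Big)}+\Lambda\sum_D\sqrt{d\,d_D}\lesssim d\sqrt{\Lambda\hat N}+d\Lambda\log2m.$$

We have $\mathbb E\hat N=\mathbb EN_\sigma\le\mathbb E[A_\sigma^2]/\Lambda$, and $\Lambda\log2m\lesssim\Lambda\sqrt m\le A_0$. Jensen's inequality and (15) give $\lesssim d\bar A$.

Adding the four parts and restoring $B$ proves the first bound. The special cases follow from $\gamma/2\le B/k\le B/\sqrt m$. □

**Corollary 1 (The setting of RR-decay).** *Let a fixed loss sequence satisfy Assumptions 1–4 of [1] with $\delta_{\rm sep}\le1/4$, and put $n_1=16+2n_{\min}+4C/\bar\gamma$. Then Shrink-Lock with $g=\bar\gamma/16$ satisfies*

$$\mathbb E[R_T]\lesssim\frac{B^2d\log(dT)}{\bar\gamma}+B\sqrt{md}\,\Big(\sqrt{n_1}+\frac{n_1}c\Big).$$

*With the default $g$, the first term is multiplied by at most $\sqrt{\log(e+B/\bar\gamma)}$.*

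*Proof.* Combine Proposition 1(b) and Theorem 2. □

## VI. Lower Bound

Both parts of the proof use standard change-of-measure arguments [2]. The second part follows the lower bounds for multiple plays in [7], [18]. We give the details because the instances must have a stable optimum and be separated.

**Theorem 3 (Minimax rate).** *Let $0<\gamma\le B/(12k)$, $T\ge(B^2d/\gamma^2)^2$ and $0\le\tau\le T$. For every algorithm there is an environment satisfying Assumptions 1 and 2 with this value of $B$, whose loss sequence is fixed and has all boundary gaps at least $\gamma$ after round $\tau$, such that*

$$\mathbb E[R_T]\gtrsim\frac{B^2d\log T}\gamma+B\sqrt{md\tau}.$$

*In this range, (14) is therefore the minimax rate, both under Assumption 3 and under uniform separation.*

*Proof.* Take $B_\theta=1/(4k)$ and $B_\eta=3/4$. Let $y_t\in\{-\frac12,\frac12\}$ have mean $\langle\theta_t,a_t\rangle\in[-\frac14,\frac14]$. Two such laws whose means differ by $v$ have KL divergence at most $6v^2$.

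Suppose $k>d/2$. Given $\vartheta$, put $\theta=-\vartheta+k^{-1}\langle\vartheta,\mathbf 1\rangle\mathbf 1$. Then $\langle\theta,a\rangle=\langle\vartheta,\mathbf 1-a\rangle$ and $\|\theta\|_\infty\le3\|\vartheta\|_\infty$, and the boundary gaps are preserved. In all cases we may thus let the learner choose $m$-sets $S_t$ against vectors with $\|\vartheta_t\|_\infty\le1/(12k)$. Let $\mathcal R$ be the worst-case expected regret of the algorithm over the environments in the statement.

*Step 1 (the logarithmic term).* Let $\vartheta^0$ equal $-\gamma$ on items $1,\dots,m-1$, zero on item $m$, and $\gamma$ on the other items. For $i>m$, obtain $\vartheta^i$ by changing entry $i$ to $-\gamma$. All these stationary instances have boundary gaps at least $\gamma$.

Let $T_i$ count the selections of item $i$. Under $\vartheta^0$ the regret is at least $\gamma\sum_{i>m}T_i$, so some $i>m$ has $\mathbb E_0T_i\le2\mathcal R/(\gamma d)$. Under $\vartheta^i$ the regret is at least $\gamma(T-T_i)$. The divergence between the two laws of the history is at most

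$$24\gamma^2\,\mathbb E_0T_i\le u:=48\gamma\mathcal R/d.$$

The Bretagnolle–Huber inequality [2, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Applied to $E=\{T_i>T/2\}$, it gives $2\mathcal R\ge\frac14\gamma Te^{-u}$. Hence $e^{2u}\ge ue^u\ge6\gamma^2T/d\ge\sqrt T$, and so

$$\mathcal R\ge\frac{d\log T}{192\gamma}.$$

*Step 2 (the slack term).* Assume $\tau\ge1$. Put $\ell=\lfloor d/m\rfloor\ge2$ and $\epsilon=\frac1{10}\sqrt{\ell/\tau}$. If $\epsilon>1/(12k)$, then $\sqrt{md\tau}\le d/(10\gamma)$, and Step 1 suffices.

Otherwise take $m$ disjoint groups of $\ell$ items. Form $S$ by choosing one item from each group, uniformly and independently. Use $\vartheta_t=-\epsilon\mathbf 1_S$ for $t\le\tau$ and $\vartheta_t=-\gamma\mathbf 1_S$ afterwards. The regret is at least $\frac\epsilon2\sum_VX_V$, where for a group $V$

$$X_V=\sum_{t\le\tau}|(S_t\triangle S)\cap V|.$$

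Fix $V$ and the choices in the other groups. Let $\mathbb P_i$ be the law of the history when $S\cap V=\{i\}$, and let $\mathbb P_0$ be the law when all entries in $V$ are zero. Let $E_i$ be the event that, in the first $\tau$ rounds, items of $V$ are selected at most $2\tau$ times in total and $S_t\cap V=\{i\}$ more than $\tau/2$ times. These events are disjoint. Under $\mathbb P_i$, we have $X_V\ge\tau/2$ outside $E_i$.

Stop the history after round $\tau$, or just before the feedback of an action that takes the number of selections from $V$ above $2\tau$. The stopped history determines each $E_i$, and its laws satisfy $\sum_{i\in V}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le12\epsilon^2\tau$. By Pinsker's and Jensen's inequalities,

$$\frac1\ell\sum_{i\in V}\mathbb P_i(E_i)\le\frac1\ell+\sqrt{6\epsilon^2\tau/\ell}\le\frac34.$$

Thus $\mathbb EX_V\ge\tau/8$, and $\mathcal R\ge\epsilon m\tau/16\gtrsim\sqrt{md\tau}$.

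Averaging the bounds of the two steps proves the inequality. The instances are uniformly separated, and $\log(dT)\le2\log T$ in the stated range. So the inequality matches (14). □

**Remark 1.** RR-decay explores at most $2c\sqrt\tau$ times in expectation during the first $\tau$ rounds. By Markov's inequality, the instances above satisfy (2) with $\bar\gamma=\gamma$, $n_{\min}=1$, $\delta_{\rm sep}=1/4$ and $C=8c\gamma\sqrt\tau$. The term $B\sqrt{md}\,C/(c\bar\gamma)$ in Corollary 1 is therefore necessary as well.

## VII. Conclusion

For top-$k$ linear bandits with a stable optimum and prefix separation, the minimax regret is $\Theta(B^2d\log T/\gamma+B\sqrt{md\tau})$ in the range of Theorem 3. The first term is already necessary for stationary losses with the same feedback bound. Drift and ties add only the cost of a gap-free problem of length $\tau$.

Two questions remain open. When $\gamma$ is unknown and only Assumption 3 holds, we do not know whether the factor $\sqrt{\log(e+B/\gamma)}$ can be removed. We also have not determined the exact rate for horizons below $(B^2d/\gamma^2)^2$.

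## Appendix A: Notation Summary

- $m$, $\Lambda$, $K$: the quantities $\min\{k,d-k\}$, $2\log(2dT)$ and $2^{12}$.
- $B$, $\gamma$, $\tau$: feedback bound, average gap and slack in rounds.
- $g$: the algorithm's guess for $\gamma$.
- $\Delta_t(i,j)$, $\delta_{t,i}$: gap of a boundary pair and distance of an item from the boundary.
- $U$, $k_U$: undecided items and the number of places left for them.
- $\mu_i$, $M$: uncertainty of one coordinate of a fractional action, and its sum over $U$.
- $F$, $\Phi$, $H$: the potential, its minimum over translates, and an observable quantity with $H\le2F$.
- $z^\circ$, $D$, $\rho_D$: center, radius and probing floor of a stage.
- $\omega_t$, $A_t$: budget increment and accumulated budget.
- $r_t$, $N_t$, $\varepsilon_t$: probing rate, its running sum and the exploration probability.
- $Z^w_t$, $b^w_t$: scores and widths of the two tests.
- $\sigma$: number of regular rounds.
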